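# Tight Bounds on the Non-Monotonicity of Reciprocation Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who reciprocates would like to know how strongly to react. In the model of Polevoy, de Weerdt and Jonker, simulations with three agents suggested that the limit actions are monotone in each reciprocation coefficient, so that an extreme coefficient is best. We determine how much of this survives in connected networks with positive coefficients, kindness values in $[0,1]$ and at least one *fixed* agent. Our measure is the total variation of a limit action as a coefficient changes, which monotonicity would bound by $1$. If the coefficient belongs to a *fixed* agent, the variation is at most $9/4$. If it belongs to a *floating* agent with at most $d$ neighbors, the worst case is $\frac12\ln d+O(1)$, and we find it exactly for the average action she receives. If $g$ such *floating* agents share their coefficients and $d\ge2$, the worst case is $\Theta(\log d)$ for $g\le 2$ and $\Theta(g\log^2 d)$ for $g\ge3$. The upper bounds do not depend on the size of the network. In the examples for the lower bounds, the changing coefficient ranges widely, and all the other agents have coefficients $1/3$.

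**Keywords:** reciprocation, fixed, floating, decision support, monotonicity, total variation, random spanning forest

## 1 Introduction

Advice on how to reciprocate requires knowing how the outcome responds to a change of habit. Polevoy, de Weerdt and Jonker [11] proposed a model in which this question is precise. An agent's action on a neighbor combines that neighbor's last action, the average action of her neighborhood, and a term of her own. This term is her kindness if she is *fixed*, and her previous action if she is *floating*. The weights of the first two terms are her reciprocation coefficients.

They proved convergence, and showed that extreme coefficients maximize the common limit of synchronous *floating* agents. For *fixed* agents of different kindness, they simulated three-agent networks. Every limit they examined was monotone in each coefficient, which again led them to recommend extreme values [11, Section 6]. The analogous statement is a theorem in the Friedkin–Johnsen model of opinions [1, 2]. We ask how close to a theorem it can be made for reciprocation.

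**Example 1.** A *floating* manager is linked to several *fixed* colleagues through chains of *floating* intermediaries. When she mostly reacts to the general atmosphere, the nearest *fixed* colleague dominates what she receives. As she shifts towards answering each person individually, the more distant colleagues gain influence one after another. If they are alternately kind and unkind, her outcome goes down and up repeatedly.

We measure this effect by the total variation of a limit action over the range of a coefficient. For connected networks with positive coefficients, kindness in $[0,1]$ and at least one *fixed* agent, we obtain the following.

| Who changes a coefficient (degrees at most $d$, $d\ge2$) | Worst-case variation |
|---|---|
| One *fixed* agent | at most $9/4$ |
| One *floating* agent | $\frac12\ln d+O(1)$ |
| Two *floating* agents with common coefficients | $\Theta(\log d)$ |
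| $g\ge3$ *floating* agents with common coefficients | $\Theta(g\log^2d)$ |

Section 2 presents the model. Section 3 shows that the response of any network to a change by *floating* agents is a mixture of responses of a combinatorial merging process, and that networks can imitate every such process. Section 4 treats one agent, and shows that both extreme coefficients can lose almost the whole range of kindness. Section 5 treats groups.

Our main contributions are the matching lower and upper bounds for *floating* agents, and the reduction behind them.

## 2 Modeling Reciprocation

### 2.1 Basic

We use the model of [11]. At least two agents form a connected undirected graph, in which agent $i$ has neighborhood $\mathrm N(i)$ and degree $d(i)$. She has a kindness $k_i$ and coefficients $r_i,r_i'$ with $r_i+r_i'\le1$. Her latest action on a neighbor $j$ at time $t$ is $x_{i,j}(t)$, and $x_{i,j}(0)=k_i$. She acts infinitely often, and when she acts at $t>0$,

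$$x_{i,j}(t)=(1-r_i-r_i')\,b_{i,j}+r_i\,x_{j,i}(t-1)+\frac{r_i'}{d(i)}\sum_{l\in \mathrm N(i)}x_{l,i}(t-1).\tag{1}$$

Here $b_{i,j}=k_i$ if $i$ is *fixed*, and $b_{i,j}=x_{i,j}(t-1)$ if $i$ is *floating*.

Throughout, all the coefficients are positive and at least one agent is *fixed*. As in [11], an agent with $r_i+r_i'=1$ counts as *floating*. We scale the kindness values into $[0,1]$. Write $L_{i,j}=\lim_t x_{i,j}(t)$, and let $\bar L_i$ be the average of $L_{j,i}$ over $j\in\mathrm N(i)$.

### 2.2 The Limits

We describe the limits by the standard correspondence between averaging and resistor circuits [4, 6]. The circuit has a *hub* $i$ for each agent, a node $(i,j)$ for each action, and a *terminal* held at potential $k_i$ for each *fixed* agent. It has three kinds of resistors.

- A unit resistor joins $(i,j)$ to $(j,i)$.
- A *spoke* of resistance $\rho_i$ joins hub $i$ to $(i,j)$. Here $\rho_i=r_i/r_i'$ if $i$ is *floating*, and $\rho_i=r_i/(1-r_i)$ if $i$ is *fixed*.
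- A resistor of conductance $\gamma_i=d(i)(1-r_i-r_i')(1-r_i)/r_i'$ joins the hub of a *fixed* agent to her terminal.

Let $\phi_z\in[0,1]$ be the potential of node $z$.

**Lemma 1.** *All the limits exist, and $L_{i,j}=\phi_{(i,j)}$. If $i$ is floating, then $\bar L_i=\phi_i$.*

*Proof.* Kirchhoff's law at $(i,j)$ gives $(1+\rho_i)\phi_{(i,j)}=\rho_i\phi_{(j,i)}+\phi_i$. Let $a_i$ be the average of $\phi_{(j,i)}$ over $j\in\mathrm N(i)$. The law at hub $i$ gives $\phi_i=a_i$ for a *floating* agent, and $(1-r_i)\phi_i=r_i'a_i+(1-r_i-r_i')k_i$ for a *fixed* one. Substituting shows that the potentials are a stationary point of (1).

Let $A$ be the matrix of the linear part of (1). It is nonnegative, its rows sum to at most $1$, and the rows of *fixed* agents sum to less. Row $(i,j)$ has a positive entry at every $(l,i)$. By connectivity, every row leads to a row of a *fixed* agent, so $A^t\to0$.

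The errors $|x_{i,j}(t)-\phi_{(i,j)}|$ are bounded. Since every agent acts infinitely often, the vector $e$ of their upper limits satisfies $e\le Ae$. Hence $e=0$. ∎

### 2.3 Variation

The *variation* $\operatorname{var}(F)$ of a function on an interval is the supremum of $\sum_l|F(s_l)-F(s_{l-1})|$ over finite increasing sequences $(s_l)$. The variation of a finite sequence is the sum of its absolute increments.

A *group* is a set $S$ of *floating* agents with common coefficients $r,r'$. By Lemma 1, the limits depend on these coefficients only through $\rho=r/r'$.

**Definition 1.** $V(g,d)$ is the supremum of $\operatorname{var}(L_{i,j})$, where $L_{i,j}$ is viewed as a function of $\rho\in(0,\infty)$. The supremum is over all networks, all groups of $g$ agents of degrees at most $d$, and all actions $(i,j)$.

Changing $r$ alone or $r'$ alone moves $\rho$ monotonically, so upper bounds on $V$ cover both changes. Our lower bounds use finitely many values $1\le\rho_0<\dots<\rho_T$. We can visit these by changing $r'$ while $r=1/2$, or by changing $r$ while $r'=1/(1+\rho_T)$. Thus the lower bounds also cover both changes.

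### 2.4 Tools

Consider a finite circuit in which every node is connected to a terminal. A *rooted forest* is a spanning forest with exactly one terminal in each tree. Choose one with probability proportional to the product of its conductances. After the terminals are glued together, this is the usual weighted random spanning tree. We use three known facts.

- **Forest formula** [9, Section 4.1]. The potential of a node is the expected potential of the terminal in its tree.
- **Negative correlation** (Feder and Mihail [5]; see [9, Section 4.2]). An increasing event that does not depend on an edge $e$ has nonpositive covariance with the event that the forest contains $e$.
- **Monotone coupling** (Strassen [15]). Let $B,B'$ be random subsets of a finite set. If every increasing event is at least as likely for $B'$ as for $B$, they can be coupled so that $B\subseteq B'$.

## 3 Merging Processes

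We now eliminate the part of the network outside the group.

**Definition 2.** Take $g$ hubs, each owning some *ports*. A *configuration* partitions the ports into *blocks*, each of which is either *free* or *rooted* at a value in $[0,1]$. Its circuit has a node for each hub and each block. Every port contributes a unit resistor between its owner and its block. Rooted blocks are terminals held at their values, and we require every node to be connected to a terminal.

A *merging process* is a finite sequence of configurations, in which each step either merges two free blocks or roots a free block. A *trace* is the sequence of potentials of a given hub, or of the block containing a given port.

Both kinds of step preserve the connectivity requirement.

**Theorem 1.**

*(a) Consider a group $S$, values $\rho_0<\dots<\rho_m$, and a node $z$ that is an action node or the hub of a member. Then $(\phi_z(\rho_l))_{l=0}^m$ is a convex combination of constant sequences and of traces sampled at nondecreasing times. These traces come from processes with one hub, owning $d(i)$ ports, for each $i\in S$.*

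*(b) Consider a merging process with configurations $0,\dots,T$, and let $\varepsilon>0$. There is a network with a group whose members are the hubs and whose members' actions are the ports, together with values $1\le\rho_0<\dots<\rho_T$, such that the following holds. At $\rho_t$, each hub and each port has, up to $\varepsilon$, the potential of that hub or of that port's block in configuration $t$. All the agents outside the group have $r_i=r_i'=1/3$.*

*Consequently, $V(g,d)$ is the supremum of the variations of traces with $g$ hubs, each owning at most $d$ ports.*

*Proof.* (a) The ports are the nodes $(i,j)$ with $i\in S$. In the random rooted forest, let $X$ be the number of spokes of members, and let $B$ be the set of all the other edges. The weight of a forest is $\rho^{-X}$ times a factor independent of $\rho$. For an increasing event $\mathcal A$ determined by $B$, negative correlation gives

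$$\frac{d}{d\ln\rho}\Pr(\mathcal A)=-\operatorname{Cov}(\mathbf 1_{\mathcal A},X)\ge0 .$$

By composing monotone couplings, we can therefore sample $B_0\subseteq\dots\subseteq B_m$ so that $B_l$ has the law of $B$ at $\rho_l$.

Given $B$, put two ports in the same block if $B$ connects them. If $B$ connects a block to a terminal, root the block at that terminal's value. Apart from the hubs of $S$, which are isolated in $B$, every component of $B$ contains a port or a terminal. Otherwise $B$ could not be completed to a rooted forest by spokes of members.

The sets of such spokes that complete $B$ are exactly the rooted forests of this configuration. They are equally likely given $B$, because the spokes have equal resistance. We apply the forest formula to both circuits. It follows that $\phi_z(\rho_l)$ is the expected potential, in the configuration of $B_l$, of the component containing $z$.

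Now pass from $B_{l-1}$ to $B_l$ by adding one edge at a time. Each edge joins two components, at most one of which contains a terminal. It therefore merges two free blocks or roots a free block. (Keeping two rooted blocks of equal value separate changes no potential.)

If $z$ is a hub, or $B_0$ connects $z$ to a port, then its component follows a trace. Otherwise $B_0$ connects $z$ to a terminal, and its potential is constant. Taking expectations proves (a).

(b) Produce configuration $0$ from free singletons by preliminary merges and rootings, and give these the label $0$. Give step $s$ of the process the label $s$. Let $\Lambda$ be a large integer, and build a network as follows.

- For each port $x$, give its owner a new *floating* neighbor $n_x$.
- For a merge with label $s$, choose ports $x,y$ in the two blocks. Join $n_x$ to $n_y$ by a new path with $\Lambda^{2s}$ edges.
- For a rooting with label $s$, choose a port $x$ in the block. Attach to $n_x$ a new path with $\Lambda^{2s}$ edges, ending at a *fixed* agent whose kindness is the block's value.

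If the graph is disconnected, connect it by further paths with $\Lambda^{2T+2}$ edges between agents $n_x$. The inner agents of all paths are *floating*, and all new agents have coefficients $1/3$. A path with $\ell$ edges then acts as a resistor $3\ell$ between two *floating* hubs, or as a resistor $3\ell+1$ from a *floating* hub to a terminal. Port $x$ is joined to hub $n_x$ by resistance $2$.

Set $\rho_t=\Lambda^{2t+1}$, divide all resistances by $\rho_t$, and let $\Lambda\to\infty$. The members' spokes have resistance $1$. The resistances between $x$ and $n_x$, and those of paths with labels at most $t$, tend to zero; call these *short*. All the others tend to infinity; call these *long*.

The short resistors form a forest with at most one terminal per tree, and its trees represent the blocks of configuration $t$. Spokes alone can complete it to a rooted forest. Compared with such a completion, any rooted forest that omits a short resistor or uses a long one has vanishing weight. The forest formula now gives (b). ∎

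## 4 A Single Agent

In this section, one agent $o$ changes one of her coefficients, denoted $r$ and $r'$.

### 4.1 *Fixed* Reciprocation

For a *fixed* agent, the degree does not affect the order of the variation.

**Theorem 2.** *Let $o$ be fixed. Every limit action is monotone in $r'$, and has variation at most $9/4$ as a function of $r\in(0,1-r')$.*

*Proof.* Changing $r'$ changes only $\gamma_o$, and does so monotonically. By the forest formula, every potential is a ratio of affine functions of $\gamma_o$ with a positive denominator. It is therefore monotone.

Now vary $r$, and put $\sigma=1+\rho_o=1/(1-r)\in(1,1/r')$. Run the random walk of the circuit from a node $z$ until it reaches hub $o$ or a terminal. Let $\alpha_z$ be its expected reward when terminal $s$ pays $k_s$ and hub $o$ pays $0$. Define $\bar\alpha_z$ likewise, with $1-k_s$ in place of $k_s$. The walk stops at hub $o$ with probability $u_z=1-\alpha_z-\bar\alpha_z$.

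From $(o,j)$, the walk avoids hub $o$ with probability $r$, and no other step before stopping depends on $r$. Thus $\alpha_z$ and $\bar\alpha_z$ are nondecreasing in $\sigma$. Since $\phi_z=\alpha_z+u_z\phi_o$,

$$d\phi_z=(1-\phi_o)\,d\alpha_z-\phi_o\,d\bar\alpha_z+u_z\,d\phi_o .$$

Hence $\operatorname{var}(\phi_z)\le1+\operatorname{var}(\phi_o)$.

Let $P=\sum_j\alpha_{(j,o)}$ and $\bar P=\sum_j\bar\alpha_{(j,o)}$. If $o$ is the only *fixed* agent, all potentials equal $k_o$, so assume $P+\bar P>0$. Kirchhoff's law at hub $o$ gives $\phi_o=(1-\lambda)k_o+\lambda F$, where

$$F=\frac{P}{P+\bar P},\qquad \lambda=\frac{P+\bar P}{P+\bar P+\sigma\gamma_o},\qquad \sigma\gamma_o=d(o)\Big(\frac1{\sigma r'}-1\Big).$$

So $\lambda$ is nondecreasing, and $P+\bar P\le d(o)$ implies $\lambda\le\sigma r'$.

The quantity $P/\sigma$ is the current entering hub $o$ through its spokes when that hub is held at $0$. By reversibility it equals $\sum_sk_s\gamma_su_s$, summed over the other *fixed* agents, so it is nonincreasing. The same holds for $\bar P/\sigma$.

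If $P$ or $\bar P$ vanishes, it does so for every $\sigma$, and $F$ is constant. Otherwise both logarithmic derivatives lie in $[0,1/\sigma]$, whence

$$|F'|=F(1-F)\,\big|(\ln P)'-(\ln\bar P)'\big|\le\frac1{4\sigma}.$$

Therefore $\operatorname{var}(\phi_o)\le\operatorname{var}(\lambda)+\int_1^{1/r'}\lambda|F'|\,d\sigma\le 1+\frac14$. ∎

### 4.2 *Floating* Reciprocation

For the average action that a *floating* agent receives, the networks of Example 1 turn out to be the worst possible. Let

$$W_d=\sum_{n=2}^d\frac1{4\lceil n/2\rceil-2}=\frac12+\frac16+\frac16+\frac1{10}+\frac1{10}+\dots=\frac12\ln d+O(1).$$

**Theorem 3.** *Over all networks in which $o$ is floating and has degree at most $d$, the supremum of $\operatorname{var}(\bar L_o)$ is exactly $W_d$, and trees approach it. Moreover, $W_d\le V(1,d)\le W_d+1$.*

To make Example 1 concrete, attach to $o$ paths with $\ell_1,\dots,\ell_d$ edges, ending at *fixed* agents of kindness $k_1,\dots,k_d$. Give everyone but $o$ the coefficients $1/3$. Path $j$ has resistance $\rho+3\ell_j$, so

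$$\bar L_o(\rho)=\frac{\sum_j k_j/(\rho+3\ell_j)}{\sum_j1/(\rho+3\ell_j)}.\tag{2}$$

Lengths $1,2,4$ with kindness values $0,1,0$ already violate monotonicity: $\bar L_o(6)=1/3$ and $\bar L_o(18)=35/103$, while $\bar L_o(\rho)\to1/3$ as $\rho\to\infty$.

The proof of the theorem needs one lemma.

**Lemma 2.** *For $a_1,\dots,a_d\in[0,1]$, the running averages $y_n=(a_1+\dots+a_n)/n$ have variation at most $W_d$. The sequence $1,0,1,0,\dots$ attains this bound.*

*Proof.* The variation is convex in $(a_1,\dots,a_d)$, so assume that every $a_n$ is $0$ or $1$. With $\Phi(y)=y(1-y)$, we have $\Phi(y_1)=0$, and the variation equals

$$\Phi(y_d)+\sum_{n=1}^{d-1}\big(|y_{n+1}-y_n|-\Phi(y_{n+1})+\Phi(y_n)\big).$$

Let $y$ be the fraction of $a_1,\dots,a_n$ equal to $a_{n+1}$. If $a_{n+1}=1$, the $n$th summand is

$$y_{n+1}^2-y_n^2=\frac{(1-y)(1+(2n+1)y)}{(n+1)^2}.$$

By symmetry, the right-hand side also gives the summand when $a_{n+1}=0$.

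This concave quadratic peaks at $y=n/(2n+1)$, and the nearest multiple of $1/n$ is $\lfloor n/2\rfloor/n$. The alternating sequence has this value of $y$ for every $n$, and it also maximizes $\Phi(y_d)$. Its averages are $\frac12$ for even $n$ and $\frac12+\frac1{2n}$ for odd $n$, so its variation is $W_d$. ∎

*Proof of Theorem 3.* With one hub, no current passes through a free block. The hub's potential is therefore the average value of the rooted ports. If we list the ports in the order of rooting, the hub's trace samples a sequence of running averages. Lemma 2 and Theorem 1(a) give $\operatorname{var}(\bar L_o)\le W_d$.

A block has the hub's potential until it is rooted. It then jumps by at most $1$ and stays constant. Thus $V(1,d)\le W_d+1$.

Conversely, take $d$ singleton blocks, the first rooted at $1$, and root the others in turn at $0,1,0,\dots$. The hub's trace has variation $W_d$, and the construction in Theorem 1(b) approximates it by trees. ∎

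We can now quantify the cost of choosing an extreme coefficient.

**Corollary 1.** *Let $d\ge4$ be a perfect square, and let $\varepsilon>0$. There are a tree, a floating agent $o$ of degree $d$ and a value of $r'$ such that $\bar L_o\le\frac1{\sqrt d+1}+\varepsilon$ at both ends of the range $0<r\le1-r'$, while $\bar L_o\ge1-\frac1{\sqrt d+1}-\varepsilon$ at an intermediate $r$.*

*Conversely, for a floating agent of degree at most $d$ in any network, an intermediate coefficient improves $\bar L_o$ over the better end of an interval by at most $1-\frac1{2\sqrt d}$.*

*Proof.* Put $m=\sqrt d$. In (2), take one path of length $1$ and kindness $1/(m+1)$, then $m-1$ paths of length $\Lambda^2$ and kindness $1$, and finally $m^2-m$ paths of length $\Lambda^4$ and kindness $0$. Set $r'=1/(1+\Lambda^5)$. As $\Lambda\to\infty$, the values of (2) at $\rho=0,\Lambda^3,\Lambda^5$ tend to $\frac1{m+1},\frac m{m+1},\frac1{m+1}$.

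For the converse, let $a,b,c$ be three running averages, in this order, where $b$ averages $n$ terms. Then $n(1-b)\ge1-a$ and $dc\ge nb$. We claim that $a+2(1-b)+c\ge1/\sqrt d$. This is clear if $a\ge\frac12$ or $b\le\frac12$. Otherwise,

$$(1-b)+c\ge\frac1{2n}+\frac n{2d}\ge\frac1{\sqrt d}.$$

So $b-\frac{a+c}2\le1-\frac1{2\sqrt d}$. This linear inequality passes to the convex combinations of Theorem 1(a). ∎

## 5 Multi-Agent Changes

A team may follow a common norm of reciprocation, and change it together. One might expect each member to add $O(\log d)$ to the variation. This is true for a pair, but false from three members on.

**Theorem 4.** *For all $d\ge2$, with absolute implied constants,*

$$V(g,d)=\begin{cases}\Theta(\log d)&\text{if } g\le2,\\ \Theta(g\log^2d)&\text{if } g\ge3.\end{cases}$$

By Theorem 1, it suffices to study traces.

### 5.1 The Lower Bound

Two hubs can make a block oscillate about $\log d$ times. A third hub can be exposed to many such blocks in turn, with harmonically decreasing weights. The two logarithms then multiply.

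**Lemma 3.** *For $g\ge3$ and $d\ge2$, we have $V(g,d)=\Omega(g\log^2d)$.*

*Proof.* A *chain* consists of hubs $z_1,\dots,z_m$ and blocks $D_1,\dots,D_m$. The block $D_1$ is a single port of $z_1$, rooted at $0$. For $j\ge2$, the block $D_j$ is initially free, and consists of one port of $z_{j-1}$ and one of $z_j$. While $D_j$ is rooted and nothing beyond it has been touched, no current flows into $D_{j+1}$, so $z_m$ has the potential of $z_j$.

Taking $m=g$ and rooting $D_2,D_3,\dots$ at $1,0,\dots$ gives $V(g,2)\ge g-1$. This settles the case $d<2048$.

Otherwise, let $p\ge2$ be the largest integer with $8\cdot16^p\le d$, and put $q=4^p$ and $m=\lfloor g/3\rfloor$. Give each $z_j$ another $q$ ports, and add two helper hubs $a_j,b_j$ with $8q^2$ ports each. Initially, $7q^2$ ports of $a_j$ are rooted at $1$, and $7q^2$ ports of $b_j$ are rooted at $0$. All the other new ports are free singletons. Each of the at most two remaining hubs gets one rooted port.

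A hub's potential is the average, over its ports, of the potentials of their blocks. So $\phi_{a_j}\ge7/8$ and $\phi_{b_j}\le1/8$ at all times.

For $j=1,\dots,m$, root $D_j$ at $0$ if it is still free, and then run $q$ phases, each as follows.

1. Let $C$ be an unused singleton block of $z_j$.
2. In rounds $s=1,\dots,p$, merge unused singletons into $C$ until $|C|=4^s$. Take them from $a_j$ when $s$ is odd, and from $b_j$ when $s$ is even.
3. Root $C$ at $0$.

A phase uses fewer than $q$ helper ports, so the supply suffices. After an odd round, $\phi_C\ge\frac34\cdot\frac78=\frac{21}{32}$. After an even round, $\phi_C\le\frac14+\frac34\cdot\frac18=\frac{11}{32}$.

During phase $n$, the hub $z_j$ has $n$ ports rooted at $0$ and one port in $C$, and its other ports carry no current. Hence $\phi_{z_m}=\phi_{z_j}=\phi_C/(n+1)$. The trace of $z_m$ therefore has variation at least

$$m\,(p-1)\,\frac5{16}\sum_{n=1}^{q}\frac1{n+1}=\Omega(gp^2)=\Omega(g\log^2d).\qquad∎$$

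### 5.2 The Upper Bound

We charge the movement of the potentials to the growth of a determinant.

For a port $x$, let $e_x\in\mathbb R^g$ be the unit vector of its owner. For a block $C$, put

$$\mu_C=\frac1{|C|}\sum_{x\in C}e_x,\qquad Q_C=\sum_{x\in C}(e_x-\mu_C)(e_x-\mu_C)^\top .$$

Let $v$ be the vector of hub potentials. A free block has potential $\mu_C^\top v$. Writing $k_x$ for the value of a rooted port and eliminating the free blocks, we get

$$Hv=\sum_{x\text{ rooted}}k_xe_x,\qquad\text{where}\quad H=\sum_{C\text{ free}}Q_C+\sum_{x\text{ rooted}}e_xe_x^\top .$$

The matrix $H$ is positive definite, because every node is connected to a terminal. We write $\preceq$ for the positive semidefinite order, and $\|w\|_*^2=w^\top H^{-1}w$.

**Lemma 4.** *In every configuration with at most $d$ ports per hub, $2^{-g}\le\det H\le d^g$. Moreover, for all ports $x,y$ and every free block $U$,*

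$$\|H^{-1}e_x\|_\infty\le\|e_x\|_*^2,\tag{3}$$

$$\|H^{-1}(e_x-e_y)\|_\infty\le\|e_x-e_y\|_*^2,\tag{4}$$

$$\|H^{-1}(e_x-\mu_U)\|_\infty\le\|e_x-\mu_U\|_*^2+1/|U|.\tag{5}$$

*Proof.* We have $H\preceq\sum_xe_xe_x^\top\preceq dI$, which gives the upper bound on the determinant.

For the lower bound, choose a rooted forest of the configuration and discard all the ports outside it. This can only decrease $H$. The Laplacian restricted to the hubs and free blocks now has determinant $1$, by the matrix-tree theorem. Its Schur complement on the hubs therefore has determinant $1/\prod_{C\text{ free}}|C|$. The forest has one edge for each hub and each free block, so $\sum_{C\text{ free}}(|C|-1)\le g$. Since $|C|\le2^{|C|-1}$, the product is at most $2^g$.

For (3)–(5), glue the rooted blocks into one ground node of potential $0$. Send a unit current from the owner of $x$ to the ground, to the owner of $y$, or to $U$, respectively. The resulting hub potentials $u$ are the three vectors on the left-hand sides. In the last case, the potential of $U$ is $\mu_U^\top u-1/|U|$.

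By the maximum principle, all potentials, including that of the ground, lie between those of the sink and the source. So $\|u\|_\infty$ is at most the voltage between source and sink, which is the right-hand side in each case. ∎

Now fix a process with configurations $0,\dots,T$ and at most $d$ ports per hub. Let $H_t,v_t$ refer to configuration $t$. If step $t$ roots $C$ at $k$, set

$$w=\mu_C,\qquad c=|C|,\qquad \xi=k-w^\top v_{t-1}.$$

If it merges $C$ and $C'$ into $U$, set

$$w=\mu_C-\mu_{C'},\qquad c=|C||C'|/|U|,\qquad \xi=-w^\top v_{t-1}.$$

In both cases $|\xi|\le1$, and direct substitution gives

$$\Delta_t:=H_t-H_{t-1}=c\,ww^\top,\qquad v_t-v_{t-1}=\xi\,H_t^{-1}(cw).\tag{6}$$

The movement in (6) is linear in $w$, whereas the growth of $H$ is quadratic in $w$. The next lemma bridges this gap at the cost of one logarithm.

**Lemma 5.** *There are positive semidefinite matrices $M_t$ and numbers $\eta_t\ge0$, with $\sum_t\eta_t\le2g$, such that for every step $t$,*

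$$\|v_t-v_{t-1}\|_\infty\le\operatorname{tr}(H_t^{-1}M_t)+\eta_t\qquad\text{and}\qquad H_0+\sum_{s\le t}M_s\preceq\beta H_t,\tag{7}$$

*where $\beta=3+\ln(2d)$. If $g=2$, one can take $\beta=2$.*

*Proof.* Call a block *large* if it has at least $d$ ports, and *small* otherwise. We establish the first inequality of (7) in four cases, using (6) and applying Lemma 4 to configuration $t$.

*Case 1: $C$ is rooted.* Here $cw=\sum_{x\in C}e_x$. By (3), we can take $\eta_t=0$ and

$$M_t=\sum_{x\in C}e_xe_x^\top=\Delta_t+Q_C.$$

*Case 2: two small blocks merge.* Here $cw=\frac1{|U|}\sum_{x\in C,\,y\in C'}(e_x-e_y)$. By (4), we can take $\eta_t=0$ and

$$M_t=\frac1{|U|}\sum_{x\in C,\,y\in C'}(e_x-e_y)(e_x-e_y)^\top=\Delta_t+\frac{|C'|}{|U|}Q_C+\frac{|C|}{|U|}Q_{C'}.$$

*Case 3: a small $C$ merges with a large $C'$.* Here $cw=\sum_{x\in C}(e_x-\mu_U)$. By (5), we can take $\eta_t=|C|/d$ and

$$M_t=\sum_{x\in C}(e_x-\mu_U)(e_x-\mu_U)^\top=\frac{|C'|}{|U|}\Delta_t+Q_C.$$

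*Case 4: two large blocks merge.* Take $M_t=0$ and $\eta_t=1$.

We now sum the $\eta_t$. There are at most $gd$ ports, and each passes from a small block to a large one at most once. So Case 3 contributes at most $g$. The blocks that are large initially, or become large in Case 2, are pairwise disjoint, so there are at most $g$ of them. Each step of Case 4 reduces the number of large free blocks, so Case 4 also contributes at most $g$.

It remains to prove the second inequality of (7). In every case,

$$M_s\preceq\Delta_s+\sum_C\theta_{s,C}\,Q_C,$$

where $C$ ranges over the blocks entering step $s$, and the weights $\theta_{s,C}$ are those displayed above.

Fix a port, and sum the weights of the blocks containing it over all steps. Cases 1 and 3 contribute at most $1$ each. In Case 2, its block $C$ has weight $1-|C|/|U|\le\ln(|U|/|C|)$, and these terms telescope to at most $\ln(2d)$. The total weight of any port is therefore at most $\beta-1$.

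Fix $t$ and $f\in\mathbb R^g$. If port $x$ lies in a free block $U$ of configuration $t$, put $m_x=\mu_U^\top f$. If it is rooted, put $m_x=0$. Then

$$f^\top H_tf=\sum_x(e_x^\top f-m_x)^2.$$

A block $C$ that entered a step $s\le t$ lies inside one block of configuration $t$, so $m_x$ is constant on $C$. Since the mean minimizes the sum of squared deviations,

$$f^\top Q_Cf\le\sum_{x\in C}(e_x^\top f-m_x)^2.$$

Summing with the weights gives $\sum_{s\le t}\sum_C\theta_{s,C}Q_C\preceq(\beta-1)H_t$. Adding $H_0+\sum_{s\le t}\Delta_s=H_t$ proves (7).

Finally, let $g=2$. In a merge, the coordinates of $w$ sum to zero, so $w=a(1,-1)^\top$ for some $a$, and $|\xi|\le|a|$. By (4) and (6),

$$\|v_t-v_{t-1}\|_\infty\le c\,w^\top H_t^{-1}w=\operatorname{tr}(H_t^{-1}\Delta_t).$$

We can thus use $M_t=\Delta_t$ and $\eta_t=0$ for every merge. Only rootings carry weight, so each port has total weight at most $1$, and $\beta=2$ suffices. ∎

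*Proof of Theorem 4.* Put $K_t=H_0+\sum_{s\le t}M_s$. By (7), $H_t^{-1}\preceq\beta K_t^{-1}$. Applying $1-\lambda\le-\ln\lambda$ to the eigenvalues of $K_t^{-1}K_{t-1}$ gives

$$\operatorname{tr}(H_t^{-1}M_t)\le\beta\operatorname{tr}\big(I-K_t^{-1}K_{t-1}\big)\le\beta\ln\frac{\det K_t}{\det K_{t-1}}.$$

We sum over $t$, and use $K_T\preceq\beta H_T$ and Lemma 4, to obtain

$$\sum_t\|v_t-v_{t-1}\|_\infty\le\beta\ln\frac{\beta^g\det H_T}{\det H_0}+2g\le\beta g\ln(2\beta d)+2g.$$

This bounds the variation of every hub's trace.

Next, follow the block $C$ of a given port. While it is free, its potential is $\mu_C^\top v$. A step that does not involve $C$ changes this by at most $\|v_t-v_{t-1}\|_\infty$. Merging $C$ into $U$ adds at most $1-|C|/|U|\le\ln(|U|/|C|)$ to that change, and these additions sum to at most $\ln(gd)$. Rooting $C$ changes its potential by at most $1$, after which it is constant. Hence

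$$V(g,d)\le\beta g\ln(2\beta d)+2g+\ln(gd)+1 .$$

This is $O(g\log^2d)$ in general, and $O(\log d)$ for $g=2$.

Lemma 3 gives the lower bound for $g\ge3$, and Theorem 3 covers $g=1$. For $g=2$, adding a hub with one rooted port to the alternating process of Theorem 3 gives $V(2,d)\ge W_d$. ∎

## 6 Additional Notes

Simulations with three agents could not have revealed the behavior of Theorem 3. If a *floating* agent has at most two neighbors, every rooted forest contains one or two of her spokes. By the forest formula, every limit is then a ratio of affine functions of her $\rho$, so it is monotone. The example after (2) shows that three neighbors suffice to break this.

Since variation is convex, our upper bounds also hold for every weighted average of the limit actions, such as the average over the whole network.

## 7 Related Work

The model and the question of monotonicity come from [11]. Later work studies games of choosing reciprocation habits, mainly for two agents [12], and of dividing effort between reciprocal interactions [10]. We know of no earlier bounds on the variation of the limits in networks with several *fixed* agents.

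The closest positive results concern the Friedkin–Johnsen model. There, the sum of the equilibrium opinions is monotone in each agent's susceptibility, and extreme susceptibilities are optimal ([1, Theorem 6] and [2, Corollary 5.4]). A susceptibility enters one equation of the equilibrium system, whereas a reciprocation coefficient enters one equation for each neighbor.

Several of our tools are borrowed. Electrical descriptions of averaging with stubborn agents appear in [6]. The monotone coupling of forests is a standard consequence of [5, 15]. Updating potentials under contractions, as in (6), is common in work on sampling spanning trees, such as [13]. The log-determinant argument comes from online learning and online row sampling [8, 3].

For general circuits, Guha [7, Section 7.4] uses the forest formula to bound the effect of a bounded change in the conductances. Our bounds concern the accumulated effect of an unbounded change. Schild, Rao and Srivastava [14] prove a polylogarithmic bound on the average $\ell_1$ norm of electrical flows, which concerns one circuit rather than a changing family.

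## 8 Conclusions and Future Work

The recommendation to choose an extreme coefficient does not extend to general networks. A *floating* agent of degree $d$ who follows it can lose a $1-\Theta(1/\sqrt d)$ fraction of the range of kindness in the average action she receives. Nevertheless, her degree alone limits how much the outcome can move, however large the network is. For *floating* agents with common coefficients, the group's size and largest degree determine the worst case up to a constant factor, and a second logarithm appears with the third member.

We have not optimized the constant $9/4$ or the constants in Theorem 4. Our lower bounds let $r/r'$ range widely, so it would be useful to find the worst case when this ratio is confined to a given interval. Groups that contain *fixed* agents also remain to be analyzed.
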